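# Minimax estimation of smooth distributions with given or unknown marginals: $L_1$ theory under strong mixing at any rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find, up to constant factors, the minimax $L_1$ risk for estimating a copula density in an anisotropic $L_1$ smoothness ball from a stationary strongly mixing sequence. The bound on the mixing coefficients may tend to zero arbitrarily slowly, and nothing else is assumed about the dependence. The risk is found both for given marginals and for unknown continuous marginals. In each case it is attained by one estimator, which uses the smoothness and radius of the ball but not the mixing rate. For smoothness $s$ in dimension $K\ge2$ and coefficients bounded by $l^{-\theta}$, $0<\theta<1$, the risk with given marginals is of order $n^{-1/(1+1/\theta+K/s)}$. Unknown marginals make this order worse exactly when $s<1-K\theta/(1+\theta)$. The main tool is an inequality for bounded strongly mixing random vectors that takes the place of Berbee's coupling.

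*AMS subject classification:* 62G07; 62C20; 60E15

*Keywords:* Copula; Kantorovich polynomial; Minimax risk; Ranks; Strong mixing

## 1. Introduction and notation

Let $Z_1,\dots,Z_n$ be consecutive terms of a stationary sequence in $\mathbb R^K$, $K\ge2$, with continuous marginal distribution functions $F_1,\dots,F_K$. The vectors
$$U_t:=(F_1(Z_{t1}),\dots,F_K(Z_{tK}))$$
have uniform coordinates. Their common density $f$, assumed to exist, is the copula density. We ask how well $f$ can be estimated in $L_1$ from dependent observations, and how much of that accuracy is owed to knowing the $F_k$.

Sancetta [19] studied the Bernstein–Kantorovich estimator with given marginals and obtained strong $L_1$ consistency for every copula density under uniform mixing. His condition admits coefficients that are not summable, of order $l^{-\theta}$ with $\theta>1/2$, at the price of lower polynomial degrees. He left two matters open. One was the use of a weaker form of mixing, which he expected to restrict the degrees further. The other was the treatment of estimated marginals under minimal conditions. We take up both in terms of minimax risk.

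Suppose that Rosenblatt's strong mixing coefficients are bounded by a nonincreasing sequence $a_l\to0$, and let $\bar a_g$ be the average of its first $g$ terms. Suppose that $f$ lies in a ball of smoothness $s_k$ in the $k$th variable, measured in $L_1$, and put $\gamma=\sum_k1/s_k$. We show that the minimax risk with given marginals is of order
$$\bar a_g,\qquad\text{where } n\bar a_g^{\,1+\gamma}\approx g .$$
With unknown marginals one must add the solution of the same equation for $\gamma=0$, raised to the power $\min\{1,s_1,\dots,s_K\}$. The constants depend neither on $n$ nor on the sequence $(a_l)$.

Density estimation under mixing has a large literature. Tran [20] studied $L_1$ consistency of kernel estimators, and Bouezmarni et al. [4] studied the Bernstein copula density estimator under strong mixing. Without assumptions on joint densities, the benchmark is the integrated variance bound in Rio [18, Chapter 1]. It gives the risk bound $\bar a_n^{1/(2+\gamma)}$, which is the independent rate when the coefficients are summable. Ammous et al. [1] and Lovas and Tukora [17] are recent contributions on adaptive and robust estimation under strong mixing. Johannes and Subba Rao [14] give upper bounds for slowly decaying pairwise coefficients.

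More is available under absolute regularity ($\beta$-mixing) and related conditions. See Viennet [22], Dedecker and Merlevède [7] and, for empirical processes with coefficients that are not summable, Deb and Mukherjee [6]. For independent data and smooth enough densities, rank-based wavelet estimators are known to do as well as those using the true marginals [2,11]. We know of no earlier determination of the minimax risk under strong mixing with coefficients that are not summable, whether or not the marginals are given.

The difficulty is dimension. Under absolute regularity, Berbee's lemma [3] replaces separated blocks by independent ones at a cost that does not depend on the number of cells of the estimator. Under strong mixing the cost in Bradley's coupling [5] grows with that number, and no dimension-free coupling exists [8]. Covariance bounds for pairs of observations cannot give the answer either, as Proposition 9 shows.

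We instead truncate block sums at all time scales. A truncation is needed only where the past and the future both contain an unusually large block. One application of the mixing condition then pays for all scales together. The resulting inequality, Theorem 6, shows that the minimax risks above are the same under strong mixing as under absolute regularity.

Several ingredients are borrowed. We use the covariance inequality of Dehling and Philipp [9], and the passage from one large block to two recalls Hoffmann-Jørgensen [13]. The estimator combines the difference kernels of Kerkyacharian et al. [15] with Lepskii's comparison rule [16]. Sequences with long runs of repeated values were used for counterexamples by Doukhan et al. [10].

Notation is collected below. Section 2 defines the estimators and states the results, and Section 3 contains the proofs.

### 1.1. Notation

For sigma algebras $\mathcal A$ and $\mathcal B$, put
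$$\alpha(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\Pr(A\cap B)-\Pr(A)\Pr(B)|.$$
The strong mixing coefficient of a sequence $(X_t)$ at lag $l\ge1$ is
$$\alpha(l):=\sup_t\alpha\big(\sigma(X_i,\ i\le t),\ \sigma(X_i,\ i\ge t+l)\big).$$
For a stationary sequence, $\beta(l)$ is the largest difference, over events, between the joint law of this past and future and the product of their laws. Thus $\alpha(l)\le\beta(l)$.

A *rate* is a sequence $1=a_0\ge a_1\ge\cdots$ that tends to zero. For $x\ge0$ define
$$\bar a_g:=\frac1g\sum_{l=0}^{g-1}a_l,\qquad g_n(x):=\min\{g\ge1:\ n\bar a_g^{\,1+x}\le g\},\qquad r_n(x):=\bar a_{g_n(x)}.$$
The sequence $\bar a_g$ is nonincreasing, while $g\bar a_g$ is nondecreasing and at least $1$. Hence $r_n(x)$ is nondecreasing in $x$, and $g=g_n(x)$, $r=r_n(x)$ satisfy
$$g\le n,\qquad \max\{a_g,1/n\}\le r,\qquad 2^{-2-x}g\le nr^{1+x}\le g. \tag{1}$$

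We write $\mu$ for the measure with density $f$ and $\mu_n$ for the empirical measure of $U_1,\dots,U_n$. The symbol $\|\cdot\|_1$ denotes the $L_1$ norm of a function or the total variation norm of a signed measure. The image of a measure $\nu$ under a map $T$ is $T\nu$, and $|Q|$ is the volume of a box $Q$. Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $K$ and on the parameters $s$, $R$ of Condition 2.

## 2. Copula density estimation under strong mixing

**Condition 1.** The sequence $(Z_t)_{t\in\mathbb Z}$ is stationary with continuous marginals, and $U_t$ has density $f$. Moreover, $\alpha(l)\le a_l$ for all $l\ge1$, where $(a_l)$ is a rate.

For $y>0$ and an integer $d\ge1$, let $\Delta^d_{k,y}f$ be the $d$th difference of $f$ with step $y$ in the $k$th variable. Its $L_1$ norm is taken over the points of $[0,1]^K$ at which it is defined. Fix $s=(s_1,\dots,s_K)\in(0,\infty)^K$ and $R>0$, and put $d_k:=\lceil s_k\rceil$.

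**Condition 2.** For all $k$ and all $y>0$,
$$\|\Delta^1_{k,y}f\|_1\le Ry^{\min\{s_k,1\}},\qquad \|\Delta^{d_k}_{k,y}f\|_1\le Ry^{s_k}.$$

**Remark 3.** Condition 1 does not require $(U_0,U_l)$ to have a density, so ties may occur. Condition 2 does not require $f$ to be bounded or continuous. This matters because many common copula densities have poles at the corners of the cube.

We now define the estimators. For $j=0,1,\dots,\lceil\log_2n\rceil$, take the bandwidths
$$h_k=h_k(j):=2^{-\lceil j/s_k\rceil}/(2d_k).$$
For $i\in\prod_k\{1,\dots,d_k\}$, let $B_i(u)$ be the box whose $k$th side is $(u_k,u_k+i_kh_k]$ if $u_k\le1/2$ and $(u_k-i_kh_k,u_k]$ otherwise. For a signed measure $\nu$ set
$$L_j\nu(u):=\sum_i\ \prod_{k=1}^K(-1)^{i_k+1}\binom{d_k}{i_k}\cdot\frac{\nu(B_i(u))}{|B_i(u)|},\qquad u\in[0,1]^K.$$
Put $C_*:=\prod_k2^{d_k+1}$ and $B:=2KRC_*$. Given a probability measure $\lambda$, let $\hat\jmath$ be the largest $j$ such that
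$$\|L_{j'}\lambda-L_{j''}\lambda\|_1\le4B2^{-j'}\quad\text{for all }j'<j''\le j,$$
and write $\hat f[\lambda]:=L_{\hat\jmath}\lambda$.

With given marginals the estimator is $\hat f[\mu_n]$. With unknown marginals it is $\hat f[\hat\mu_n]$, where $\hat\mu_n$ is the empirical multilinear copula [12]. This is the average over $t\le n$ of the uniform laws on the boxes
$$\prod_k\big(F_{nk}(Z_{tk}-),\,F_{nk}(Z_{tk})\big],$$
where $F_{nk}$ is the $k$th empirical marginal. It depends only on the ranks. Neither estimator depends on $(a_l)$.

Let $\mathcal R_n^{\rm given}$ be the infimum, over estimators based on $U_1,\dots,U_n$, of the supremum of the expected $L_1$ error over all laws satisfying Conditions 1 and 2. Define $\mathcal R_n^{\rm unknown}$ in the same way for estimators based on $Z_1,\dots,Z_n$. Finally put
$$\gamma:=\sum_k1/s_k,\qquad s_*:=\min\{1,s_1,\dots,s_K\},\qquad \varepsilon_n:=r_n(\gamma),\qquad\delta_n:=r_n(0).$$

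**Theorem 4.** *There are constants $c,C>0$, depending only on $K$, $s$ and $R$, such that for every rate $(a_l)$ and every $n\ge1$,*
$$c\,\varepsilon_n\le\mathcal R_n^{\rm given}\le C\varepsilon_n, \tag{2}$$
$$c\,(\varepsilon_n+\delta_n^{s_*})\le\mathcal R_n^{\rm unknown}\le C(\varepsilon_n+\delta_n^{s_*}). \tag{3}$$
*The upper bounds are attained by $\hat f[\mu_n]$ and $\hat f[\hat\mu_n]$, respectively. The lower bounds remain true if $\alpha(l)$ is replaced by $\beta(l)$ in Condition 1.*

Table 1 gives the orders in the main cases, together with the bound that follows from covariance inequalities.

**Table 1.** Orders of magnitude as $n\to\infty$.

| $a_l$ | $\varepsilon_n$ | $\delta_n$ | Covariance bound $\bar a_n^{1/(2+\gamma)}$ |
|---|---|---|---|
| summable | $n^{-1/(2+\gamma)}$ | $n^{-1/2}$ | $n^{-1/(2+\gamma)}$ |
| $1/l$ | $(\ln n/n)^{1/(2+\gamma)}$ | $(\ln n/n)^{1/2}$ | $(\ln n/n)^{1/(2+\gamma)}$ |
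| $l^{-\theta}$, $0<\theta<1$ | $n^{-\theta/(1+\theta+\gamma\theta)}$ | $n^{-\theta/(1+\theta)}$ | $n^{-\theta/(2+\gamma)}$ |
| $(\ln l)^{-\theta}$, $\theta>0$ | $(\ln n)^{-\theta}$ | $(\ln n)^{-\theta}$ | $(\ln n)^{-\theta/(2+\gamma)}$ |

**Remark 5.** The proof of the upper bound in (2) does not use the uniformity of the marginals. The lower bound uses $K\ge2$ only to make them uniform. Hence (2) also holds for ordinary density estimation on $[0,1]^K$, for any $K\ge1$, under the same mixing and smoothness assumptions.

The upper bounds rest on the next inequality, which does not need stationarity. Let $H$ be a separable real Hilbert space with norm $|\cdot|_H$. Let $\|\cdot\|$ be a seminorm on $H$ with $\|x\|\le|x|_H$.

**Theorem 6.** *Suppose $\xi_1,\dots,\xi_n$ are random elements of $H$ with $\|\xi_t\|\le1$ and $|\xi_t|_H^2\le D$, and that their strong mixing coefficients are bounded by a rate $(a_l)$. Then, for $1\le g\le n$,*
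$$\mathbb E\Big\|\frac1n\sum_{t=1}^n(\xi_t-\mathbb E\xi_t)\Big\|\le C\Big\{\Big(\frac Dn\sum_{l<g}a_l\Big)^{1/2}+a_g+a_g^2\ln^4(2+D)\Big\}, \tag{4}$$
*where $C$ is an absolute constant.*

For example, (4) bounds the $L_1$ error of the cell frequencies of any partition into $D$ cells. Under absolute regularity, Berbee's coupling gives the first two terms. The point of (4) is that under strong mixing the term $a_g$ still carries no factor depending on $D$.

Theorem 6 also applies to the estimator of [19]. For degrees $m_1,\dots,m_K\ge1$, let $i_{tk}:=\lfloor(m_k+1)U_{tk}\rfloor$, and let $P_{i,m}(x):=\binom mi x^i(1-x)^{m-i}$. The Bernstein–Kantorovich estimator is
$$f_n(u):=\frac1n\sum_{t=1}^n\prod_{k=1}^K(m_k+1)P_{i_{tk},m_k}(u_k).$$

**Corollary 7.** *Under Condition 1, $\mathbb E\|f_n-\mathbb Ef_n\|_1$ is bounded by the right side of (4) with $D=(m_1\cdots m_K)^{1/2}$ and with $C$ depending only on $K$. If Condition 2 also holds with all $s_k\le1$, the degrees $m_k=\lceil\varepsilon_n^{-2/s_k}\rceil$ give $\mathbb E\|f_n-f\|_1\le C\varepsilon_n$.*

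**Remark 8.** For uniform mixing coefficients of order $l^{-\theta}$ with $1/2<\theta<1$, the almost sure result of [19] asks for $D\le n^{2\theta-1-\eta}$ with some $\eta>0$. Now assume only strong mixing with $a_l=l^{-\theta}$, for any $0<\theta<1$, and let $D\le n^{1-\eta}$. Corollary 7 bounds the mean stochastic error by a multiple of $(D/n)^{\theta/(1+\theta)}$, for every copula density. For convergence in mean, the weaker mixing condition therefore goes with a wider range of degrees.

### 2.1. Further remarks

#### 2.1.1. When does it pay to know the marginals?

Since $\delta_n\le\varepsilon_n$, the two risks in Theorem 4 have the same order whenever all $s_k\ge1$, however slow the mixing.

Now let all $s_k$ equal a common value $s<1$. For summable coefficients the orders again agree. For $a_l=l^{-\theta}$ with $\theta<1$, the risk with unknown marginals is of larger order exactly when
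$$s<1-\frac{K\theta}{1+\theta}.$$
In that range it is of order $n^{-s\theta/(1+\theta)}$, which does not involve the dimension. For logarithmic mixing the two orders are $(\ln n)^{-\theta}$ and $(\ln n)^{-s\theta}$.

The reason is that the sample locates the marginal quantiles only to within $\delta_n$. A displacement of that size can change a rough density by $\delta_n^s$ in $L_1$.

#### 2.1.2. Why are covariance inequalities not enough?The covariance bound in Table 1 uses only the dependence between pairs of observations. In the last two rows of the table, it is the best that such information allows.

**Proposition 9.** *Replace the mixing assumption in Condition 1 by $\alpha(\sigma(U_0),\sigma(U_l))\le a_l$ for $l\ge1$. Then*
$$c\,a_{2n}^{1/(2+\gamma)}\le\mathcal R_n^{\rm given}\le C\,\bar a_n^{1/(2+\gamma)}.$$

#### 2.1.3. What is not claimed

The estimators need $s$ and $R$, and we do not study adaptation to these. All bounds are in mean. We do not know whether the last term of (4) can be improved; it plays no role in the order of the risks in Theorem 4.

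The estimates need not be copula densities. Replacing an estimate by a copula density that is nearest in $L_1$, to within $1/n$, at most doubles the error and adds $1/n\le\varepsilon_n$.

## 3. Proofs of Theorems 4 and 6

We prove Theorem 6 first, and then give the lemmas for the two halves of Theorem 4. We start from a known consequence of Grothendieck's inequality.

**Lemma 10** (Dehling and Philipp [9]). *There is an absolute constant $C_0\ge1$ such that, for random elements of $H$ with $|\xi|_H\le x$ and $|\zeta|_H\le y$,*
$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le C_0\,xy\,\alpha(\sigma(\xi),\sigma(\zeta)).$$

The next lemma is the main step.

**Lemma 11.** *Let $J\ge1$, $N\le16^J$, $\sigma>0$ and $\alpha>0$. Suppose $Y_1,\dots,Y_N$ are centered random elements of $H$ with $\|Y_t\|\le1$ and $\mathbb E|Y_t|_H^2\le\sigma^2$. Suppose their strong mixing coefficient at lag one is at most $\alpha$. Then, with an absolute constant $C$,*
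$$\mathbb E\Big\|\sum_tY_t\Big\|\le C\,16^J\big(4^{-J}\sigma+\alpha+J^4\alpha^2\big).$$

**Proof.** Adding zeros, assume $N=16^J$. Put $C_1:=1+240C_0$. If $16C_1J^2\alpha>1$, the claim follows from $\|Y_t\|\le1$, so assume the opposite. For $0\le j\le J$ define
$$p_j:=\alpha\min\{(16/9)^j,J\},\qquad\tau_j:=4^j\sigma p_j^{-1/2}.$$
Then
$$\tau_{j+1}\ge3\tau_j,\qquad\sum_{j<J}\frac{\alpha}{p_j}\le4,\qquad\sum_{j\le J}p_j\le2J^2\alpha\le\frac1{8C_1}. \tag{5}$$

*Step 1: truncation.* Cut $\{1,\dots,N\}$ into consecutive blocks of $16^j$ indices, called blocks of level $j$. Each block of positive level has 16 children of the level below. We define $S_I$ and $A_I$ by induction on the level.

For $I=\{t\}$ put $S_I:=Y_t$. For a block of positive level, let $S_I$ be the sum of $A_{I'}$ over its children. For $I$ of level $j$, put
$$E_I:=\{|S_I|_H>\tau_j\},\qquad c_I:=\mathbb E[S_I\mathbf 1_{E_I}],\qquad A_I:=S_I\mathbf 1_{E_I^c}+c_I.$$
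We say that $I$ is *deleted* when $E_I$ occurs.

Both $S_I$ and $A_I$ are centered functions of $(Y_t)_{t\in I}$. Since $A_I$ is the centered version of $S_I\mathbf 1_{E_I^c}$, we have $|A_I|_H\le2\tau_j$ and $\mathbb E|A_I|_H^2\le\mathbb E|S_I|_H^2$. If $I_*$ is the block of level $J$, summing over all blocks gives
$$\sum_tY_t=A_{I_*}+\sum_I(S_I\mathbf 1_{E_I}-c_I). \tag{6}$$

*Step 2: variances.* Let $v_j$ be the maximum of $\mathbb E|S_I|_H^2$ over blocks of level $j$. Lemma 10, applied to the 240 ordered pairs of distinct children, gives
$$v_{j+1}\le16v_j+960C_0\alpha\tau_j^2.$$
Dividing by $16^{j+1}\sigma^2$ and using (5), we obtain
$$v_j\le C_116^j\sigma^2=C_1p_j\tau_j^2. \tag{7}$$
Hence, at level $j$, we have $\Pr(E_I)\le C_1p_j$ and $|c_I|_H\le v_j/\tau_j\le\tau_j/8$. In particular $|A_I|_H\le9\tau_j/8$.

*Step 3: few indices are deleted.* Call a block $I$ of level $j$ *large* if $|A_I|_H>\tau_j/32$. By (7), this has probability at most $1024C_1p_j$.

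Consider a block $I$ of level $j+1$. If all its large children lie in two adjacent positions, then
$$|S_I|_H\le\Big(2\cdot\frac98+\frac{14}{32}\Big)\tau_j<3\tau_j\le\tau_{j+1},$$
so $I$ is not deleted. A deleted block of positive level therefore has a child lying strictly between two large children.

For an index $t$, let $\Gamma_t^-$ be the event that some block containing $t$ has a large sibling to its left. Define $\Gamma_t^+$ in the same way for siblings to the right. The first event depends only on $Y_1,\dots,Y_{t-1}$, and the second only on $Y_{t+1},\dots,Y_N$. By a union bound and (5), each has probability at most $CJ^2\alpha$. A single use of the mixing assumption now gives
$$\Pr(\Gamma_t^-\cap\Gamma_t^+)\le\alpha+CJ^4\alpha^2.$$

In each deleted block of positive level, $\Gamma_t^-\cap\Gamma_t^+$ occurs for at least one sixteenth of the indices $t$. The maximal deleted blocks of positive level are disjoint. Let $\mathcal N$ be the number of indices that lie in some deleted block. Counting level zero separately, we get
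$$\mathbb E\mathcal N\le NC_1\alpha+16\sum_t\Pr(\Gamma_t^-\cap\Gamma_t^+)\le CN(\alpha+J^4\alpha^2). \tag{8}$$

*Step 4: the centering constants.* Put $\Lambda:=\sum_I\mathbb E[\|S_I\|\mathbf 1_{E_I}]$. This is finite, and $\sum_I\|c_I\|\le\Lambda$.

Unfolding the recursion shows that $S_I$ is a sum of terms of two kinds. It contains $Y_t$ if $t\in I$ and no block $I''$ with $t\in I''\subsetneq I$ is deleted. It contains $c_{I'}$ if $I'\subsetneq I$ and no block $I''$ with $I'\subsetneq I''\subsetneq I$ is deleted.

Thus each $Y_t$ appears in $S_I$ for at most one deleted $I$, namely the smallest deleted block containing $t$. Likewise, each $c_{I'}$ appears for at most one deleted $I$, and only if some block strictly containing $I'$ is deleted. That event has probability at most $C_1\sum_jp_j\le1/8$. Consequently
$$\Lambda\le\mathbb E\mathcal N+\tfrac18\sum_{I'}\|c_{I'}\|\le\mathbb E\mathcal N+\Lambda/8.$$
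By (6), $\mathbb E\|\sum_tY_t\|\le v_J^{1/2}+2\Lambda$. The result follows from (7) and (8). □

**Proof of Theorem 6.** Cut $\{1,\dots,n\}$ into $N:=\lceil n/g\rceil$ consecutive blocks of length $g$, the last possibly shorter. Let $Y_i$ be $(2g)^{-1}$ times the sum of $\xi_t-\mathbb E\xi_t$ over the $i$th block. Then $\|Y_i\|\le1$, and Lemma 10 gives
$$\mathbb E|Y_i|_H^2\le\sigma^2:=C_0D\bar a_g.$$
Fix $\alpha\in(0,1]$ with $\alpha\ge a_g$. The terms with even $i$ form a sequence whose coefficient at lag one is at most $\alpha$, and so do those with odd $i$.

Let $J\ge1$ be the least integer with $16^J\ge\min\{N,\sigma^2/\alpha^2\}$. Then $16^J\le16N$. Each of the two sequences can therefore be cut into at most $17N/16^J$ groups of at most $16^J$ consecutive terms. Applying Lemma 11 to each group gives
$$\mathbb E\Big\|\sum_iY_i\Big\|\le CN\big(\sigma N^{-1/2}+\alpha+J^4\alpha^2\big).$$
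Here $J\le C\ln(2+D)+C\ln(1/\alpha)$, and $\alpha^2\ln^4(1/\alpha)\le C\alpha$. Multiply by $2g/n\le4/N$ and let $\alpha$ decrease to $a_g$. □

We shall use Theorem 6 in the following form. Take $g=g_n(x)$ and apply (1). For fixed $A$ and $x$,
$$D\le A\,r_n(x)^{-x}\quad\Longrightarrow\quad\mathbb E\Big\|\frac1n\sum_t(\xi_t-\mathbb E\xi_t)\Big\|\le C(A,x)\,r_n(x). \tag{9}$$
On a measure space of total mass $V$, we may take $\|\phi\|=\int|\phi|$ and $|\phi|_H^2=V\int\phi^2$.

The estimators are controlled by one seminorm. With $Q_j:=\prod_k(0,h_k(j)]$, define
$$\|\nu\|_{(j)}:=\frac1{|Q_j|}\int_{\mathbb R^K}|\nu(x+Q_j)|\,dx.$$
It is translation invariant and at most $\|\nu\|_1$. If random vectors $V$ and $V'$ have laws $\lambda$ and $\lambda'$, comparing the volumes of two translates of $Q_j$ gives
$$\|\lambda-\lambda'\|_{(j)}\le2\sum_k\mathbb E\min\{1,|V_k-V'_k|/h_k\}. \tag{10}$$

**Lemma 12.** *Under Condition 2, for every probability measure $\lambda$ and every $0\le j\le\lceil\log_2n\rceil$,*
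$$\|\hat f[\lambda]-f\|_1\le C\big(2^{-j}+\|\lambda-\mu\|_{(j)}\big).$$

**Proof.** On densities, $L_j$ is a product of $K$ operators, each acting on one variable. The $k$th has $L_1$ norm at most $2^{d_k+1}$. Applied to $f$, it differs from $f$ by $\pm\int_0^1\Delta^{d_k}_{k,\pm yh_k}f\,dy$, where the step points towards the middle of the interval. This difference has norm at most $2Rh_k^{s_k}\le2R2^{-j}$. Telescoping gives $\|L_j\mu-f\|_1\le B2^{-j}$, and the same holds at every other level.

For $j'\le j$, each box used by $L_{j'}$ is a disjoint union of translates of $Q_j$. Treating the $2^K$ orthants separately gives $\|L_{j'}\nu\|_1\le C_*\|\nu\|_{(j)}$. With $w:=C_*\|\lambda-\mu\|_{(j)}$, we therefore have
$$\|L_{j'}\lambda-f\|_1\le B2^{-j'}+w\qquad(j'\le j).$$

Let $j_0$ be the largest $j'\le j$ with $w\le B2^{-j'}$, or zero if there is none. The last display shows that $\hat\jmath\ge j_0$. Hence the error of $\hat f[\lambda]$ is at most $5B2^{-j_0}+w$. Finally, $B2^{-j_0}\le B2^{-j}+2w$ by the choice of $j_0$. □

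We also need an approximation by step functions. Below, $u_{-k}$ denotes $u$ without its $k$th coordinate.

**Lemma 13.** *Suppose the copula density $f$ satisfies Condition 2. Fix $k$ and an integer $q\ge1$, and put $\rho:=\min\{s_k,1\}$. There is a nonnegative function*
$$\phi(u)=\phi_0(u_{-k})+\sum_{i=1}^{q-1}\phi_i(u_{-k})\mathbf 1\{u_k>i/q\}$$
*with uniform $k$th marginal such that*
$$\|f-\phi\|_1\le2Rq^{-\rho},\qquad\sum_{i\ge1}\|\phi_i\|_1\le Rq^{1-\rho}.$$

**Proof.** Average $f$ in the $k$th variable over each interval $((i-1)/q,i/q]$. Then
$$\|f-\phi\|_1\le2q\int_0^{1/q}\|\Delta^1_{k,y}f\|_1\,dy,\qquad\sum_{i\ge1}\|\phi_i\|_1\le q\|\Delta^1_{k,1/q}f\|_1.$$
Apply Condition 2. □

We can now bound the stochastic error, with and without the marginals.

**Lemma 14.** *Suppose Conditions 1 and 2 hold, and let $j:=\lceil\log_2(1/\varepsilon_n)\rceil$. Then*
$$\mathbb E\|\mu_n-\mu\|_{(j)}\le C\varepsilon_n,\qquad\mathbb E\|\hat\mu_n-\mu\|_{(j)}\le C(\varepsilon_n+\delta_n^{s_*}).$$

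**Proof.** The numbers $1/h_k$ are integers and $1/|Q_j|\le C\varepsilon_n^{-\gamma}$. Partition $(0,1]^K$ into translates $Q$ of $Q_j$, and put
$$W:=\sum_Q\big\|(\mu_n-\mu)|_Q\big\|_{(j)}.$$
This is the $L_1$ norm of the centered average of the functions
$$\xi_t(Q,x):=|Q_j|^{-1}\mathbf 1\{U_t\in Q\cap(x+Q_j)\}$$
on the set $\{(Q,x):x\in Q-Q_j\}$, which has measure $2^K$. These functions have integral one and satisfy $|\xi_t|_H^2=2^K/|Q_j|$. By (9), $\mathbb EW\le C\varepsilon_n$. Since $\|\mu_n-\mu\|_{(j)}\le W$, the first claim follows.

For the second claim, let $G_k$ be the empirical distribution function of $U_{1k},\dots,U_{nk}$. Almost surely the $Z_t$ and the $U_t$ have the same ranks, so $\hat\mu_n$ can be computed from the $G_k$. For a grid interval $I=(b,b+h_k]$ and $0\le x\le h_k$, put
$$N_I(x):=G_k(b+x)-G_k(b),\qquad W_k(x):=\sum_I|N_I(x)-x|.$$
Apply (9) twice. First use the vector of indicators of the intervals $(b,b+x]$, for which $D=1/h_k$. Then use a single indicator, for which $D=1$. This gives
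$$\sup_x\mathbb EW_k(x)\le C\varepsilon_n,\qquad\sup_x\mathbb E|G_k(x)-x|\le C\delta_n. \tag{11}$$

On $I$, define
$$T_k(b+x):=G_k(b)+x,\qquad\bar G_k(b+x):=G_k(b)+xN_I(h_k)/h_k.$$
Thus $T_k$ is a translation on each grid interval, and $\bar G_k$ is the linear interpolant of $G_k$. Let $T$ and $\bar G$ apply these maps coordinatewise. We bound the four terms of
$$\hat\mu_n-\mu=(\hat\mu_n-T\mu_n)+T(\mu_n-\mu)+(T\mu-\bar G\mu)+(\bar G\mu-\mu).$$

*First term.* Given the sample, choose $t$ uniformly from $\{1,\dots,n\}$. Let $V:=U_t$, and let $\hat V$ be uniform on the box that $\hat\mu_n$ assigns to $t$. Then $V$ has law $\mu_n$ and $\hat V$ has law $\hat\mu_n$. Moreover, $\hat V_k$ is uniform and $V_k=G_k^{-1}(\hat V_k)$.

The event $V_k\in I$ means that $y:=\hat V_k-G_k(b)$ lies in $(0,N_I(h_k)]$. On this event,
$$\hat V_k-T_k(V_k)=y-N_I^{-1}(y),\qquad\text{where }N_I^{-1}(y):=\inf\{x:N_I(x)\ge y\}.$$
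For $0<y\le\min\{h_k,N_I(h_k)\}$ we have
$$|y-N_I^{-1}(y)|=\int_0^{h_k}\big|\mathbf 1\{y\le x\}-\mathbf 1\{y\le N_I(x)\}\big|\,dx.$$
The integral of this over such $y$ is at most $\int_0^{h_k}|N_I(x)-x|\,dx$. The remaining values of $y$ have measure at most $|N_I(h_k)-h_k|$. Hence (10) gives
$$\|\hat\mu_n-T\mu_n\|_{(j)}\le2\sum_k\Big(W_k(h_k)+\frac1{h_k}\int_0^{h_k}W_k(x)\,dx\Big).$$

*Second term.* The map $T$ is a translation on each cell $Q$. Translation invariance gives $\|T(\mu_n-\mu)\|_{(j)}\le W$, however large the translations are.

*Third term.* On $I$ we have $|T_k-\bar G_k|\le|N_I(h_k)-h_k|$, and the $k$th marginal of $\mu$ gives $I$ mass $h_k$. By (10),
$$\|T\mu-\bar G\mu\|_{(j)}\le2\sum_kW_k(h_k).$$

*Fourth term.* Let $\bar G^{(k)}$ apply $\bar G_k$ to the $k$th coordinate and leave the others fixed. Taking images does not increase total variation, so
$$\|\bar G\mu-\mu\|_1\le\sum_k\|\bar G^{(k)}\mu-\mu\|_1.$$
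Take $\phi$ from Lemma 13 with $q=\lceil1/\delta_n\rceil$. Since its $k$th marginal is uniform,
$$\int\phi(u)\,|1-\bar G_k'(u_k)|\,du=W_k(h_k).$$
The image under $\bar G^{(k)}$ of the measure $\phi(u)\bar G_k'(u_k)\,du$ has density $\phi_0+\sum_i\phi_i\mathbf 1\{u_k>\bar G_k(i/q)\}$. Therefore
$$\|\bar G^{(k)}\mu-\mu\|_1\le2\|f-\phi\|_1+W_k(h_k)+\sum_{i\ge1}\|\phi_i\|_1\,|\bar G_k(i/q)-i/q|.$$
Each $\bar G_k(x)-x$ is a fixed convex combination of two values of $G_k(b)-b$ at grid points. By (11) and Lemma 13, the right side has expectation at most $C(\varepsilon_n+\delta_n^{s_*})$.

The other three terms have expectation at most $C\varepsilon_n$, by (11) and the bound on $\mathbb EW$. □

Both lower bounds come from one construction. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 15.** *Fix a rate, an integer $1\le g\le n$ and a density $p$ on $[0,1]^K$. There is a number $\bar\eta\in[\bar a_g/3,\bar a_g]$ with the following property. For each measurable $\psi$ with $|\psi|\le1/2$ and $\int p\psi=0$, there is a stationary sequence $(X_t)$ with $\beta(l)\le a_l$ such that $X_t$ has density $p(1+\bar\eta\psi)$. The laws $P_\psi$ of $(X_1,\dots,X_n)$ satisfy*
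$$\mathrm{KL}(P_\psi,P_{\psi'})\le\frac{4n\bar a_g}{g}\int p\,(\psi-\psi')^2. \tag{12}$$

**Proof.** A *run* is an interval of integers. At each $t\in\mathbb Z$ start one run of length $1$. For each $v\ge2$, also start a Poisson number of runs of length $v$, with mean $b_v/v$, where
$$b_v:=(a_{v-1}-a_v)/2.$$
All these numbers are independent. Give each run of length $v$ an independent mark with density $p(1+\eta_v\psi)$, where $\eta_v:=\min\{1,v/g\}$.

Let $X_t$ be the mark of the longest run containing $t$. Break ties by the earliest start, and then by a fixed numbering of the runs with the same start and length. The sequence $(X_t)$ is stationary.

Let $v^*$ be the length of the longest run containing $0$. For $l\ge1$, the number of runs that contain $0$ and are longer than $l$ is Poisson with mean $a_l/2$. Hence
$$\Pr(v^*>l)=1-e^{-a_l/2}\in[a_l/3,\,a_l/2].$$
The density of $X_0$ is $p(1+\bar\eta\psi)$, where
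$$\bar\eta=\mathbb E\,\eta_{v^*}=\frac1g\sum_{l=0}^{g-1}\Pr(v^*>l)\in[\bar a_g/3,\bar a_g].$$

To bound $\beta(l)$, define $X'_t$ for $t\ge l$ using only the runs that start at positive times. This sequence is independent of $(X_t)_{t\le0}$. It agrees with $(X_t)_{t\ge l}$ unless some run contains both $0$ and $l$, which has probability at most $a_l/2$. Replacing the future by $(X'_t)$, once in the joint law and once in the product law, gives $\beta(l)\le a_l$.

The law of the runs does not depend on $\psi$. Given the runs, the sample is a function of the marks of those that meet $\{1,\dots,n\}$. By the chi-square bound, a mark of length $v$ contributes at most $2\eta_v^2\int p(\psi-\psi')^2$ to the divergence. The expected sum of $\eta_v^2$ over these runs is
$$\frac n{g^2}+\sum_{v\ge2}(n+v-1)\frac{b_v}v\eta_v^2\le\frac n{g^2}+\Big(\frac ng+1\Big)\sum_{v\ge2}b_v\eta_v\le\frac{2n\bar a_g}g.$$
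Here we used $\eta_v\le v/g$, $\sum_vb_v\eta_v\le\bar a_g/2$, $1/g\le\bar a_g$ and $g\le n$. This proves (12). □

**Proof of Theorem 4.** The upper bounds follow from Lemmas 12 and 14. The level $j$ of Lemma 14 is admissible because $\varepsilon_n\ge1/n$.

For the lower bounds we use Le Cam's two-point inequality with Pinsker's inequality (see [21, Chapter 2]). Suppose two sample laws have divergence at most $1/2$ and copula densities $f^0$, $f^1$. Then, on any measurable set $S$, the average of the two $L_1(S)$ risks of any estimator is at least $\frac14\int_S|f^0-f^1|$.

*Given marginals.* Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$, $|\varphi|\le1$ and $\int\varphi=0$. For $0<\epsilon\le1$, partition the cube into boxes $Q$ with sides $\ell_k:=1/\lceil\epsilon^{-1/s_k}\rceil$. Then $|Q|\le\epsilon^\gamma$ and $\epsilon\le(2\ell_k)^{s_k}$. Let $\varphi_Q$ be the $K$-fold tensor power of $\varphi$, rescaled to $Q$. For signs $\omega=(\omega_Q)$, put
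$$\psi_\omega:=c_0\sum_Q\omega_Q\varphi_Q. \tag{13}$$
We have $|\Delta^d_{k,y}\psi_\omega|\le Cc_0\min\{1,(y/\ell_k)^d\}$ for $d\in\{1,d_k\}$. Hence, for a small $c_0\le1/6$ and all $0\le\eta\le\epsilon$, the function $1+\eta\psi_\omega$ satisfies Condition 2. It is a copula density because $K\ge2$ and $\int\varphi=0$.

Take $\epsilon=\varepsilon_n$, and apply Lemma 15 with $p=1$ and $g=g_n(\gamma)$. If $\omega$ and $\omega'$ differ in one sign, (12) and (1) bound the divergence by
$$\frac{16c_0^2\,n\varepsilon_n|Q|}{g}\le16c_0^2\le\frac12.$$
Apply the two-point inequality on each $Q$ and average over $\omega$, as in Assouad's lemma. The resulting lower bound is
$$\frac{c_0\bar\eta}2\sum_Q\|\varphi_Q\|_1\ge c\,\varepsilon_n.$$

*Unknown marginals.* The model contains the case $Z_t=U_t$, so the lower bound $c\varepsilon_n$ still holds. If $s_*=1$, this is enough because $\delta_n\le\varepsilon_n$. Otherwise, relabel the coordinates so that $s_*=s_1<1$.

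Take $g=g_n(0)$, so that $\bar a_g=\delta_n$ and $n\bar a_g\le g$. The number $\bar\eta$ constructed in Lemma 15 does not depend on $p$. Put $M:=4\lceil1/\bar\eta\rceil$, so that $4\le M\bar\eta\le8$. For a small $c_1>0$, define
$$p(x):=1+c_1M^{-s_1}\cos(2\pi Mx_1)\cos(2\pi x_2),$$
$$\psi(x):=\tfrac14\big(\mathbf 1\{x_1\le1/4\}-\mathbf 1\{x_1>3/4\}\big).$$
Let $Z_t$ be the sequence of Lemma 15 for the function $0$ or for the function $\psi$. By (12), the divergence between the two sample laws is at most $1/4$.

In the first case the marginals are uniform and $f^0=p$. In the second case the first marginal has distribution function $F$ with $F'=1+\bar\eta\psi$. The other marginals remain uniform because $M$ is a multiple of $4$. Thus
$$f^1(u)=p(F^{-1}(u_1),u_2,\dots,u_K).$$
Since $F^{-1}$ has Lipschitz constant at most $2$, the first differences of $f^0$ and $f^1$ in $u_1$ are bounded by
$$c_1M^{-s_1}\min\{2,4\pi My\}\le4\pi c_1y^{s_1}.$$
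Their $d$th differences in $u_2$ are bounded by $c_1(2\pi y)^d$. Both densities therefore satisfy Condition 2 when $c_1$ is small.

On $[1/4,3/4]$ we have $F(x)=x+\bar\eta/16$. Put $z:=\pi M\bar\eta/8$, which lies in $[\pi/2,\pi]$. The change of variable $u_1=F(x)$ gives
$$\|f^1-f^0\|_1\ge\frac{2c_1}{\pi}M^{-s_1}\int_{1/4}^{3/4}|\cos(2\pi Mx)-\cos(2\pi Mx+z)|\,dx=\frac{4c_1}{\pi^2}M^{-s_1}\sin\frac z2.$$
This is at least $c\,\delta_n^{s_1}$, and the two-point inequality completes the proof of (3). All the sequences used satisfy $\beta(l)\le a_l$. □

**Proof of Corollary 7.** Take $\|\cdot\|=\|\cdot\|_1$ and
$$|\phi|_H^2:=\pi^K\int\phi(u)^2\prod_k\sqrt{u_k(1-u_k)}\,du.$$
The Cauchy–Schwarz inequality gives $\|\phi\|_1\le|\phi|_H$. By Fourier inversion,
$$P_{i,m}(x)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2mx(1-x)y^2/\pi^2}\,dy\le(mx(1-x))^{-1/2}.$$
Each summand $\xi_t$ of $f_n$ is a probability density, so
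$$|\xi_t|_H^2\le\pi^K\prod_k\frac{m_k+1}{\sqrt{m_k}}\le(2\pi)^K(m_1\cdots m_K)^{1/2}.$$
Theorem 6 gives the first claim. With the stated degrees, (9) bounds the stochastic error by $C\varepsilon_n$.

The mean $\mathbb Ef_n$ is obtained by applying the univariate Kantorovich operators, which are $L_1$ contractions, to each variable of $f$. The operator of degree $m$ sends $\phi$ to the function
$$x\mapsto\mathbb E\,\phi\Big(\frac{X+V}{m+1}\Big),$$
where $X$ is binomial $(m,x)$ and $V$ is an independent uniform variable. The argument of $\phi$ has mean square distance at most $1/m$ from $x$. By Chebyshev's inequality, the operator moves the indicator of $(b,1]$ by at most
$$\int\min\{1,m^{-1}(x-b)^{-2}\}\,dx\le4m^{-1/2}$$
in $L_1$. Lemma 13 with $q=\lceil\sqrt{m_k}\,\rceil$ and telescoping now bound the bias by $C\sum_km_k^{-s_k/2}\le C\varepsilon_n$. □

**Proof of Proposition 9.** Lemma 10, applied to pairs of the functions $\xi_t$ in the proof of Lemma 14, gives $\mathbb EW\le C(2^{j\gamma}\bar a_n)^{1/2}$ at every level $j$. The upper bound follows from Lemma 12 with $2^{-j}$ of order $\bar a_n^{1/(2+\gamma)}$.

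For the lower bound, assume $a_{2n}>0$. Take (13) with $\epsilon:=a_{2n}^{1/(2+\gamma)}$, and put $f_\omega:=1+\epsilon\psi_\omega$. Independent samples from each $f_\omega$ belong to the model.

Construct one more sequence as follows. Cut $\mathbb Z$ into blocks of length $2n$ at a uniformly random phase. For each block draw an independent uniform sign vector $\omega$, and fill the block with independent draws from $f_\omega$. This sequence is stationary with copula density $1$. The pair $(U_0,U_l)$ has density
$$1+\Big(1-\frac l{2n}\Big)_+c_0^2\epsilon^2\sum_Q\varphi_Q(x)\varphi_Q(y).$$
Its mixing coefficient is at most $\epsilon^2|Q|\le a_{2n}$ for $l<2n$, and is zero for $l\ge2n$. So this sequence also belongs to the model.

With probability at least $1/2$, the sample lies within one block. It then has the same law as an independent sample from $f_\omega$ with $\omega$ uniformly random. By the triangle inequality, three times the maximal risk of any estimator is at least $\min_\omega\|f_\omega-1\|_1\ge c\,\epsilon$. □
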